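# A Short Proof of the Independent Stepsize Bound for Distributed Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ubl and Hale showed that a block gradient step for a positive definite quadratic program is a Euclidean contraction whenever each agent picks its stepsize from an interval determined by the norm and condition number of the Hessian. Their proof rests on an eigenvalue bound for symmetrized products of positive definite matrices. We prove their theorem at full strength in a few lines, using only an orthonormal eigenbasis and the convexity of $t\mapsto t^2$. Changing one scalar inequality gives the sharp constant, which was previously obtainable by frequency-domain methods. We also show that the totally asynchronous convergence claim originally deduced from the theorem is false as stated, and we prove a corrected version.

## I. Introduction

Large quadratic programs are often solved by splitting the decision variables among agents, each of which runs gradient descent on its own block. Agreeing on a common stepsize costs communication, so it is useful to know how far the agents' stepsizes may differ.

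Ubl and Hale [1, Theorem 1] gave an answer. Let $Q\succ0$ be the Hessian, $k_Q$ its condition number, and $\Gamma$ the diagonal matrix of stepsizes. If every stepsize is within relative distance less than $1/\sqrt{k_Q}$ of $1/\|Q\|_2$, then $\|I-\Gamma Q\|_2<1$. The framework of [1] is built on this theorem, and it is the result that we reprove. The difficulty is that $\Gamma$ and $Q$ need not commute, so the eigenvalues of $I-\Gamma Q$ do not determine its norm.

We know of two earlier routes to the theorem. The proof in [1] applies Nicholson's lower bound [2] on the eigenvalues of $BC+CB$ to the matrices $Q^{-1}$ and $\Gamma^{-1}$. It estimates the resulting expression in their two condition numbers and then performs a congruence transformation. The second route treats unequal stepsizes as a relative error in the gradient. Gannot [3, Proposition 1.4] bounds the Euclidean contraction factor of gradient descent under such errors by a frequency-domain stability criterion. That result covers many non-quadratic objectives, and it implies the theorem with a better constant. Uschmajew and Vandereycken [4] give an elementary analysis of variable-metric and inexact gradient steps, but they measure contraction in function value, which does not give $\|I-\Gamma Q\|_2<1$.

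Our proof uses none of these results. We observe that, in an eigenbasis of $Q$, the *transpose* of $I-\Gamma Q$ forms convex combinations coordinate by coordinate. The scalar inequalities that finish the argument are standard. The contribution is the proof, and we do not claim the bounds themselves as new.

The paper [1] goes on to assert, in its Theorem 3, that the same stepsizes give convergence under arbitrary communication delays. That assertion cannot be proved, because it is false. The obstruction is classical [5], [6, Section 6.3], and the authors' later paper [7] avoids it by assuming block diagonal dominance and using a different stepsize rule. We include a counterexample and a valid convergence statement to make the scope of the stepsize theorem clear.

Sections II and III set up the problem and the algorithm. Section IV contains the new proof, and Section V treats asynchrony. Section VI collects consequences, and Section VII concludes.

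## II. Background and Problem Statement

We use the setting of [1]. Agent $i\in[N]:=\{1,\dots,N\}$ controls a block $x_i\in\mathbb R^{n_i}$ of a vector $x\in\mathbb R^n$. Together the agents minimize
$$f(x)=\tfrac12x^TQx+r^Tx\qquad\text{over } X=X_1\times\cdots\times X_N .$$

**Assumption 1.** Each $X_i$ is a non-empty compact convex set. △

**Assumption 2.** The matrix $Q$ is symmetric and positive definite. △

Let $\hat x$ be the unique minimizer. Denote the eigenvalues of $Q$ by $\lambda_1\ge\dots\ge\lambda_n>0$, so that $\|Q\|_2=\lambda_1$ and $k_Q=\lambda_1/\lambda_n$. Agent $i$ has stepsize $\gamma_i>0$, and we set
$$\Gamma:=\operatorname{diag}(\gamma_1I_{n_1},\dots,\gamma_NI_{n_N}),\qquad \delta:=\max_{i\in[N]}\big|1-\gamma_i\|Q\|_2\big| .$$

*Problem 1:* Show directly that $\delta<1/\sqrt{k_Q}$ implies $\|I-\Gamma Q\|_2<1$. △

The triangle inequality gives $\|I-\Gamma Q\|_2\le1-1/k_Q+\delta$, which covers only $\delta<1/k_Q$. The square root is therefore the substance of Problem 1.

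*Problem 2:* Decide whether these stepsizes ensure totally asynchronous convergence, and if they do not, give a condition that does. △

## III. The Block Update Law

This section is needed only for Problem 2. Agent $i$ holds a local copy $x^i(k)$ of the whole vector at time $k$, and it updates its own block at the times in a set $K^i$. Let $\Pi_{X_i}$ be the Euclidean projection onto $X_i$, and define
$$\theta_i(y):=\Pi_{X_i}\big[y_i-\gamma_i(Qy+r)_i\big].$$

*Algorithm 1:* Each agent $i$ sets
$$x_i^i(k+1)=\begin{cases}\theta_i\big(x^i(k)\big)&k\in K^i\\ x_i^i(k)&k\notin K^i.\end{cases}$$
For $j\ne i$, the block $x^i_j$ keeps its initial value until a message from agent $j$ arrives. From then on it is the last value received, $x_j^i(k)=x_j^j(\tau_j^i(k))$, where $\tau^i_j(k)\le k$. ⋄

As in [1], the projection may be omitted when $\hat x$ is interior to $X$. Our statements cover both versions.

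**Assumption 3.** Every $K^i$ is infinite, and for all $j\neq i$ we have $\tau_j^i(k)\to\infty$ as $k\to\infty$ in $K^i$. △

## IV. Contraction with Independent Stepsizes

### A. Contraction Via Convex Combinations

The following is [1, Theorem 1], together with an explicit contraction factor.

**Theorem 1.** Under Assumption 2,
$$\|I-\Gamma Q\|_2^2\le1-\frac1{k_Q}+\delta^2. \tag{1}$$
In particular, $\|I-\Gamma Q\|_2<1$ whenever
$$\gamma_i\in\left(\frac{\sqrt{k_Q}-1}{\|Q\|_2\sqrt{k_Q}},\ \frac{\sqrt{k_Q}+1}{\|Q\|_2\sqrt{k_Q}}\right)\quad\text{for all } i\in[N]. \tag{2}$$

*Proof:* Dividing $Q$ and multiplying $\Gamma$ by $\|Q\|_2$ changes none of $\Gamma Q$, $k_Q$ and $\delta$. We may therefore assume $\|Q\|_2=1$, so that every $\lambda_j\in[1/k_Q,1]$.

Let $x$ be a unit vector and put $y=(I-\Gamma)x$. Then $\|y\|_2\le\delta$ and
$$(I-\Gamma Q)^Tx=(I-Q)x+Qy. \tag{3}$$
Let $u_j$ and $v_j$ be the coordinates of $x$ and $y$ in an orthonormal eigenbasis of $Q$. By convexity of the square,
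$$\|(I-\Gamma Q)^Tx\|_2^2=\sum_j\big((1-\lambda_j)u_j+\lambda_jv_j\big)^2\le\sum_j\big((1-\lambda_j)u_j^2+\lambda_jv_j^2\big)\le1-\frac1{k_Q}+\delta^2 .$$
A matrix and its transpose have the same norm, which proves (1). Condition (2) says exactly that $\delta^2<1/k_Q$. ∎

This solves Problem 1. Nothing below is needed for Theorem 1.

### B. The Sharp Constant

The same argument gives a sharp bound. For $k_Q>1$ and $\delta^2<2/(k_Q+1)$, it is the rate in [3, Proposition 1.4] at the nominal stepsize $1/\|Q\|_2$.

**Theorem 2.** Under Assumption 2,
$$\|I-\Gamma Q\|_2^2\le\frac{k_Q-1}{k_Q+1}+\delta^2. \tag{4}$$
For any partition with $N\ge2$ and any prescribed values $k_Q\ge1$ and $\delta\in[1/(k_Q+1),1)$, equality holds for some $Q$ and $\Gamma$.

*Proof:* For $\lambda\in[0,1]$, apply the Cauchy–Schwarz inequality to the unit vector $(\sqrt{1-\lambda^2},\lambda)$ and the vector $\big(u\sqrt{(1-\lambda)/(1+\lambda)},\,v\big)$. This gives
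$$\big((1-\lambda)u+\lambda v\big)^2\le\frac{1-\lambda}{1+\lambda}\,u^2+v^2 .$$
Use this in place of convexity in the proof of Theorem 1. Since $\lambda_j\ge1/k_Q$, each coefficient $\frac{1-\lambda_j}{1+\lambda_j}$ is at most $\frac{k_Q-1}{k_Q+1}$, and (4) follows. The Appendix constructs the equality case. ∎

## V. Convergence Under Total Asynchrony

We now turn to Problem 2. Write $\|x\|_{max}:=\max_i\|x_i\|_2$, and use the same symbol for the induced matrix norm.

### A. Euclidean Contraction Is Not Sufficient

The next example adapts one of Bertsekas and Tsitsiklis [6, Section 6.3, Example 3.1].

**Theorem 3.** For every $\kappa>3$ there is a four-agent instance with $k_Q=\kappa$ that satisfies Assumptions 1–3 and condition (2), and on which Algorithm 1 does not converge, with or without projection.

*Proof:* Write $\kappa=1+4t$ with $t>1/2$, and let $\mathbf 1\in\mathbb R^4$ be the all-ones vector. Take
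$$n_i=1,\qquad X_i=[-1,1],\qquad Q=I+t\mathbf 1\mathbf 1^T,\qquad r=0,\qquad\gamma_i=1/\kappa .$$
Then $\hat x=0$ and $\|Q\|_2=k_Q=\kappa$, and each $\gamma_i$ is the midpoint of the interval in (2).

Start every local copy at $\mathbf 1$ and proceed in rounds. In a round, each agent makes $m$ updates without communicating, after which all agents exchange their values. Assumption 3 holds for any fixed $m\ge1$.

First omit the projection. If all copies equal $c\mathbf 1$ at the start of a round, then each agent's own value $z$ starts at $c$ and evolves by
$$z\mapsto z-\frac{(1+t)z+3tc}{1+4t}=\beta(z-c),\qquad\beta:=\frac{3t}{1+4t}\in\left(\tfrac12,1\right).$$
The iterates tend monotonically to $-\frac{\beta}{1-\beta}c$, and $\frac\beta{1-\beta}>1$. Hence there is an $m$, independent of $c$, for which a round multiplies $c$ by a fixed number $-\sigma<-1$. After $s$ rounds every copy equals $(-\sigma)^s\mathbf 1$.

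Now include the projection and keep the same $m$. For $c=1$, the value $z$ reaches $-1$ within the round, and it stays there because $-2\beta<-1$. The case $c=-1$ is symmetric. At the ends of rounds the copies therefore alternate between $-\mathbf 1$ and $\mathbf 1$. ∎

For instance, $t=2$ and $m=3$ give the unprojected values $c,\ 0,\ -\frac23c,\ -\frac{10}9c$.

This disproves [1, Theorem 3]. It also disproves the regularized version [1, Theorem 4], since $Q$ is the regularization of $Q-\frac12I\succ0$ by $\frac12I$. The argument in [1] uses its Lemma 1, which for unit weights and Euclidean blocks asserts $\|B\|_{max}\le\|B\|_2$. In the example above, however,
$$\|I-\Gamma Q\|_2=\frac{4t}{1+4t}<1<\frac{6t}{1+4t}=\|I-\Gamma Q\|_{max}.$$

### B. A Sufficient Condition

Convergence does follow from contraction in the block-maximum norm. This is classical [5], [6], and we include a proof for completeness.

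**Theorem 4.** Let Assumptions 1–3 hold and suppose $q:=\|I-\Gamma Q\|_{max}<1$. Then $x_i^i(k)\to\hat x_i$ for every $i$.

*Proof:* Optimality on the product set $X$ gives $\theta_i(\hat x)=\hat x_i$. Projections are non-expansive, so
$$\|\theta_i(y)-\hat x_i\|_2\le q\|y-\hat x\|_{max}. \tag{5}$$
By induction, no stored block ever has error greater than $\max_i\|x^i(0)-\hat x\|_{max}$. Thus $e:=\limsup_k\max_i\|x_i^i(k)-\hat x_i\|_2$ is finite.

Fix $\varepsilon>0$. By Assumption 3, every sufficiently late update uses only blocks with error at most $e+\varepsilon$. Each agent updates infinitely often, so (5) gives $e\le q(e+\varepsilon)$. Letting $\varepsilon\to0$ yields $e=0$. ∎

## VI. Discussion of Results

Without delays, the Euclidean bounds give a convergence rate.

**Corollary 1.** Let Assumptions 1 and 2 hold, and let $\delta<\sqrt{2/(k_Q+1)}$. If all agents update at every step from the same current vector $x(k)$, then $x(k)\to\hat x$, with
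$$\|x(k)-\hat x\|_2^2\le\left(\frac{k_Q-1}{k_Q+1}+\delta^2\right)^k\|x(0)-\hat x\|_2^2 .$$

*Proof:* The map $(\theta_1,\dots,\theta_N)$ fixes $\hat x$ and has Euclidean Lipschitz constant at most $\|I-\Gamma Q\|_2$. Apply (4). ∎

For the values $\|Q\|_2=k_Q=100$ simulated in [1], this admits all stepsizes in $[0.0086,0.0114]$, while (2) gives $(0.009,0.011)$.

With delays, a condition on $k_Q$ still suffices, provided it takes the number of agents into account.

**Corollary 2.** Let Assumptions 1–3 hold. If $\frac{k_Q-1}{k_Q+1}<\frac1{\sqrt N}$ and $0<\gamma_i\le\frac2{\lambda_1+\lambda_n}$ for all $i$, then $x_i^i(k)\to\hat x_i$ for every $i$.

*Proof:* Put $a=(\lambda_1+\lambda_n)/2$ and $b=(\lambda_1-\lambda_n)/2$, so that $b\sqrt N<a$ and $\gamma_ia\le1$. Write $Q=aI+H$, where $\|H\|_2=b$. Block $i$ of $(I-\Gamma Q)x$ is $(1-\gamma_ia)x_i-\gamma_i(Hx)_i$. Since $\|x\|_2\le\sqrt N\|x\|_{max}$, this block has norm at most
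$$\big(1-\gamma_i(a-b\sqrt N)\big)\|x\|_{max}.$$
Hence $\|I-\Gamma Q\|_{max}<1$, and Theorem 4 applies. ∎

For $N=4$ the hypothesis reads $k_Q<3$, and Theorem 3 shows that the constant $3$ cannot be increased.

## VII. Conclusion

The independent stepsize theorem of [1] follows from identity (3) and the convexity of the square, and the same identity yields its sharp form. The resulting Euclidean contraction gives a linear rate for synchronous updates. Total asynchrony requires a further hypothesis, such as the one in Corollary 2 or the block diagonal dominance used in [7].

## Appendix

*Equality in Theorem 2:* Tightness under general relative gradient errors is stated in [3, Lemma 1.7], and scaled reflections are used to realize such errors in [4, Lemma 4.1]. The following explicit example is of the same kind.

Let $\kappa$ be the prescribed condition number, and put $b=\frac1{\kappa+1}$ and $c=\frac{\kappa-1}{\kappa+1}$, so that $2b+c=1$. Take $\gamma_1=1-\delta$ and $\gamma_i=1+\delta$ for $i\ge2$. The eigenvalues of $I-\Gamma$ are $\delta$ and $-\delta$, and $0<b\le\delta$. Hence some unit vector $x$ has $x^Ty=b$, where $y=(I-\Gamma)x$. Moreover $\|y\|_2=\delta$.

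Set $Q=I-(1-1/\kappa)xx^T$. Since $n\ge2$, we have $\|Q\|_2=1$ and $k_Q=\kappa$. By (3),
$$(I-\Gamma Q)^Tx=y+(1-1/\kappa)(1-b)x=y+cx .$$
The squared norm of this vector is $\delta^2+2bc+c^2=\delta^2+c$, which is the right side of (4). ∎
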